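# Sharp Thresholds for Selecting the Number of Components in Gaussian Location Mixtures via Variational Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much separation the mean-field evidence lower bound (ELBO) needs to select the number of components of a Gaussian location mixture with identity covariance. The dimension $d$ may depend on the sample size $n$ in any way. The prior hyperparameters and candidate orders are fixed, the true weights are bounded below, and the centers have squared norms $o(d\log n)$.

When the centers form a well-conditioned simplex, global ELBO maximization asymptotically minimizes $n$ times the Kullback–Leibler approximation error plus an explicit price per component. This gives a sharp threshold for consistency. For fixed $d$, Dirichlet parameter $\phi_0<(d+1)/2$ and vanishing separation, the ELBO needs the fraction $1/2+\phi_0/(d+1)$ of the observations that BIC needs.

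The gain comes from fitting components of vanishing weight, and without the simplex condition this mechanism can cause failure. For $d\ge10$ and $\phi_0<(d+1)/58$, we construct a sequence of correctly specified mixtures along which the ELBO overestimates the order while BIC is consistent.

*Keywords:* Finite mixture models; Model selection; Evidence lower bound; High-dimensional statistics; Phase transition.

## 1 Introduction

The number of components of a mixture is often chosen by fitting each candidate with variational Bayes and keeping the largest ELBO. Wang and Yang (2024) proved that this rule is consistent for a fixed data-generating distribution in a fixed dimension. In their experiments it often needs fewer observations than the Bayesian information criterion (BIC), and its advantage grows with the dimension.

Fixed-distribution asymptotics do not capture this advantage. At the true order the ELBO and BIC have the same leading penalty, and both eventually reject every smaller model. To compare the rules, one must let the clusters approach each other or let the dimension grow, and locate the point at which each rule stops working. This paper does so for Gaussian location mixtures.

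The ELBO charges a component according to the logarithm of the number of observations assigned to it. Near the threshold, for $d$ well below $n$, the likelihood is sensitive to the between-cluster covariance but not to the cluster proportions. A direction of excess variance can then be fitted by a component holding only about $\sqrt{nd}$ observations. This determines the threshold, distorts the fitted weights, and can make several light components cheaper than fewer heavy ones.

### 1.1 Related literature

Watanabe and Watanabe (2006) bounded the ELBO of Gaussian mixtures and found the critical value $\phi_0=(d+1)/2$. Wang and Yang (2024) closed the gap between the bounds. Pham, Le and Ho (2026) derived weak limits of the variational estimator. They also price components by their occupancy, and components of size $\sqrt n$ appear in their critical case. These three works fix the dimension and the true distribution. Chérief-Abdellatif and Alquier (2018) give oracle inequalities for the density selected by a penalized ELBO. Penalties based on component sizes also occur in Figueiredo and Jain (2002).

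For penalized likelihood, Keribin (2000) and Gassiat and van Handel (2013) prove order consistency at a fixed distribution, and Maugis and Michel (2011) give nonasymptotic risk bounds. The role of moments for closely spaced atoms is developed by Heinrich and Kahn (2018) and Wu and Yang (2020). Doss et al. (2023) bound the local Hellinger entropy of high-dimensional mixtures with bounded centers.

Detection limits and other order estimators are studied by Verzelen and Arias-Castro (2017), Liu and Zhang (2026) and Qing (2026). A variational precedent for our question is the rank recovery condition for principal component analysis of Nakajima et al. (2015).

### 1.2 Our contributions

All results concern global maximizers, with fixed hyperparameters and candidate orders, true weights bounded below, and centers of squared norm $o(d\log n)$.

1. We give a deterministic approximation of the ELBO with error $o_P(d\log n)$, for arbitrary dimension and arbitrarily close centers (Theorem 1).
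2. For centers forming a well-conditioned simplex, we find the sharp selection threshold and compare it with that of BIC (Theorem 2 and Corollary 3). The simplex condition is automatic for two clusters.
3. For such centers, $\phi_0<(d+1)/2$ and $d\le n^{1-\varepsilon}$, we identify a range of separations in which the selected order is correct but all fitted weights except one vanish (Theorem 4).
4. We show that the simplex condition cannot be dropped. For fixed $d\ge10$ and $\phi_0<(d+1)/58$, the ELBO overestimates the order along a suitable sequence of mixtures (Theorem 5).

Section 2 formulates the problem and Section 3 states the results. The appendices contain a discussion, the two main technical tools, and the proofs.

## 2 Background and Problem Formulation

### 2.1 Notation

Let $g$ be the standard normal density on $\mathbb R^d$. For $G=\sum_kw_k\delta_{m_k}$, put $p_G(x)=\sum_kw_kg(x-m_k)$. We observe independent variables
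$$X_i=\mu^*_{S_i}+\epsilon_i,\qquad \mathbb P(S_i=j)=w_j^*,\qquad \epsilon_i\sim\mathcal N(0,I_d),\qquad i\le n,$$
where $S_i$ and $\epsilon_i$ are independent. The true mixing measure $G^*$ has $K^*$ distinct atoms, and $p^*=p_{G^*}$. Its covariance matrix $\Sigma^*$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, with $\lambda_j=0$ for $j\ge K^*$.

Write $\ell(G)=\sum_i\log p_G(X_i)$, $\ell^*=\ell(G^*)$, and
$$D(G)=D_{\rm KL}(p^*\|p_G),\qquad H(G)=\|\sqrt{p_G}-\sqrt{p^*}\|_2 .$$
Recall that $H^2\le D$. Let $D_K$ be the infimum of $D(G)$ over probability measures with at most $K$ atoms. Two scales recur:
$$a_n=d\log n,\qquad h=\sqrt{a_n/n}.$$
Positive constants $c,C$ never depend on $n$ or $d$. "With high probability" means with probability tending to one.

### 2.2 Component selection via variational approximation

The model of order $K$ has a $\mathrm{Dirichlet}(\phi_0,\dots,\phi_0)$ prior on the weights and independent priors $\pi=\mathcal N(0,\tau^2I_d)$ on the centers. The mean-field family makes the parameters independent of the labels.

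Let $R=(r_{ik})$ be the matrix of label probabilities, with counts $n_k=\sum_ir_{ik}$. Optimizing the parameter factor gives the ELBO
$$\mathcal L_K(R)=-\sum_{i,k}r_{ik}\log r_{ik}+\sum_k\Lambda(r_{\cdot k})+\log\frac{\Gamma(K\phi_0)}{\Gamma(n+K\phi_0)},\tag{1}$$
where, for $r\in[0,1]^n$ with sum $N$,
$$\Lambda(r)=\log\frac{\Gamma(N+\phi_0)}{\Gamma(\phi_0)}+\log\int\prod_ig(X_i-\mu)^{r_i}\,\pi(d\mu).$$
Put $\widehat{\mathcal L}_K=\max_R\mathcal L_K(R)$, and let $\widehat K$ maximize $\widehat{\mathcal L}_K$ over $K\le K_{\max}$. The estimator $\widehat K_{\rm BIC}$ maximizes the supremum of $\ell$ over $K$-atom measures minus $K\frac{d+1}2\log n$.

Define
$$\gamma=\frac{d+1}2-\phi_0,\qquad \mathrm{pen}_K(w)=\Big(K\phi_0-\frac12\Big)\log n+\gamma\sum_{k=1}^K\log(1+nw_k).$$
Gaussian integration and Stirling's formula give, uniformly in $R$,
$$\mathcal L_K(R)=\max_{w,m}\Big\{\sum_{i,k}r_{ik}\log\frac{w_kg(X_i-m_k)}{r_{ik}}-\sum_k\frac{\|m_k\|^2}{2\tau^2}\Big\}-\mathrm{pen}_K\Big(\frac{n_1}n,\dots,\frac{n_K}n\Big)+O(d).\tag{2}$$
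The maximum is attained at $w_k=n_k/n$ and the variational means $m_k$. We call the resulting measure $G_R$. For any $G=\sum_k w_k\delta_{m_k}$, the first sum in (2) is at most $\ell(G)$. Equality holds when $R$ consists of the responsibilities $w_kg(X_i-m_k)/p_G(X_i)$.

## 3 Theoretical Results

### 3.1 Assumptions

The numbers $K^*\le K_{\max}$ and $\phi_0,\tau>0$ are fixed. The dimension $d$ and the measure $G^*$ may depend on $n$.

**Assumption A.**

1. (*Balanced weights*) $\min_jw_j^*$ is bounded away from zero.
2. (*Compatibility with the prior*) $\max_j\|\mu_j^*\|^2=o(d\log n)$.

**Assumption B** (*Well-conditioned simplex*). Either $K^*=1$, or $\lambda_1\le C\lambda_{K^*-1}$.

Assumption A2 allows centers of the typical prior size $\tau\sqrt d$. Assumption B restricts the shape of the configuration but not its scale. It always holds for $K^*\le2$, and under A1 it holds for equidistant centers.

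### 3.2 Large sample properties of the ELBO in any dimension

**Theorem 1 (Deterministic approximation).** *Suppose Assumption A holds and $K\le K_{\max}$. Consider either of the following cases.*

*(a) $d\log n=o(n)$, and*
$$F_K=\inf_{G=\sum_{k\le K}w_k\delta_{m_k}}\Big\{nD(G)+\mathrm{pen}_K(w)+\sum_k\frac{\|m_k\|^2}{2\tau^2}\Big\}.$$

*(b) $d\ge n^{1-o(1)}$, and $F_K=\min_{J\le K}\{nD_J+\frac{Jd}2\log n\}$.*

*Then, for every fixed $M>0$,*
$$\min\{\ell^*-\widehat{\mathcal L}_K,\,Ma_n\}=\min\{F_K,\,Ma_n\}+o_P(a_n).$$

Every sequence of dimensions has a subsequence covered by one of the two cases. For large $M$, the truncation affects only models that cannot be selected. For fixed $d$ and $G^*$, part (a) recovers the leading coefficient of Wang and Yang (2024).

### 3.3 The selection threshold

Define the price per component
$$\kappa_n=\frac{d+1}2\log n-\frac12\Big(\frac{d+1}2-\phi_0\Big)_+\Big(\log\frac nd\Big)_+ .$$
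It lies between one half of the BIC price and the full BIC price.

**Theorem 2 (Sharp threshold).** *Suppose Assumption A holds, and either Assumption B holds or $d\ge n^{1-o(1)}$. Then*
$$nD_{\widehat K}+\kappa_n\widehat K\le\min_{K\le K_{\max}}\{nD_K+\kappa_nK\}+o_P(\kappa_n).\tag{3}$$
*In particular, $\widehat K\le K^*$ with high probability. For $K^*\ge2$, put*
$$\rho_n=\min_{K<K^*}\frac{nD_K}{(K^*-K)\kappa_n}.$$
*With high probability, $\widehat K=K^*$ if $\liminf\rho_n>1$, and $\widehat K<K^*$ if $\limsup\rho_n<1$.*

*Under Assumption A1 alone, the same statements hold for $\widehat K_{\rm BIC}$ with $\frac{d+1}2\log n$ in place of $\kappa_n$.*

The threshold is explicit on both sides of $d\asymp n/\log n$.

**Corollary 3 (Explicit selection rules).** *Suppose Assumption A holds.*

*(i) If $d\log n=o(n)$ and Assumption B holds, then for every $\varepsilon\in(0,1)$, with high probability,*
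$$\#\{j:n\lambda_j^2\ge4(1+\varepsilon)\kappa_n\}\le\widehat K-1\le\#\{j:n\lambda_j^2\ge4(1-\varepsilon)\kappa_n\}.$$

*(ii) If $d\log n/n\to\infty$, then $\widehat K$ minimizes $Q_K+Kd\log n/n$ up to $o_P(d\log n/n)$, where*
$$Q_K=\min_{m_1,\dots,m_K}\sum_jw_j^*\min_k\|\mu_j^*-m_k\|^2 .$$

*Both parts hold for BIC with its own price.*

Fix $d$ and $\phi_0<(d+1)/2$, and let $\lambda=\lambda_{K^*-1}\to0$ under Assumptions A and B. The critical sample sizes are
$$n_{\rm ELBO}\sim2(d+1+2\phi_0)\frac{\log(1/\lambda)}{\lambda^2},\qquad n_{\rm BIC}\sim4(d+1)\frac{\log(1/\lambda)}{\lambda^2}.$$
Their ratio is $1/2+\phi_0/(d+1)$. It decreases with $d$, in qualitative agreement with the experiments of Wang and Yang (2024).

When $d\to\infty$ and $d\log n=o(n)$, the critical value of $n\lambda^2$ is $d\log(nd)$ for the ELBO and $2d\log n$ for BIC. The advantage disappears when $d\ge n^{1-o(1)}$ or $\phi_0\ge(d+1)/2$.

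### 3.4 Parameter estimation above the threshold

**Theorem 4 (Size of the fitted weights).** *Suppose Assumptions A and B hold, $K^*\ge2$, $\phi_0<(d+1)/2$, and $d\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$. If $n\lambda_1^2/(d\log n)\to\infty$, then $\widehat K=K^*$ with high probability. Every weight in the selected fit, except the largest, equals*
$$n^{o_P(1)}\min\{1,\ n\lambda_1^3/d\}.$$

For example, take $\lambda_1=(d/n)^\theta$ with $1/3<\theta<1/2$. The selected order is correct, but one fitted weight tends to one, although the true weights are balanced.

### 3.5 Overestimation without the simplex condition

**Theorem 5 (Overestimation under correct specification).** *Fix $d\ge10$, $\phi_0<(d+1)/58$ and $K_{\max}\ge40$. There are a probability measure $G^\circ$ with $26$ atoms and scales $s_n\to0$ with the following property. If $G^*$ is obtained by multiplying the atoms of $G^\circ$ by $s_n$, then*
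$$\mathbb P(\widehat K>26)\to1,\qquad\mathbb P(\widehat K_{\rm BIC}=26)\to1.$$

Thus the ELBO does not control overestimation uniformly, even over mixtures with fixed weights and bounded centers. By Theorem 2, BIC does.

## References

- Alexander, J. and Hirschowitz, A. (1995). Polynomial interpolation in several variables. *J. Algebraic Geom.* 4.
- Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry.* Springer.
- Chérief-Abdellatif, B.-E. and Alquier, P. (2018). Consistency of variational Bayes inference for estimation and model selection in mixtures. *Electron. J. Stat.* 12.
- Doss, N., Wu, Y., Yang, P. and Zhou, H. H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.* 51.
- Figueiredo, M. and Jain, A. (2002). Unsupervised learning of finite mixture models. *IEEE Trans. Pattern Anal. Mach. Intell.* 24.
- Gassiat, E. and van Handel, R. (2013). Consistent order estimation and minimal penalties. *IEEE Trans. Inform. Theory* 59.
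- Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* 46.
- Karpinski, M. and Macintyre, A. (1997). Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *J. Comput. System Sci.* 54.
- Keribin, C. (2000). Consistent estimation of the order of mixture models. *Sankhyā A* 62.
- Liu, X. and Zhang, H. (2026). Model selection and parameter estimation for multidimensional Gaussian mixture models with a common covariance matrix. arXiv:2603.19657.
- Maugis, C. and Michel, B. (2011). A non asymptotic penalized criterion for Gaussian mixture model selection. *ESAIM Probab. Stat.* 15.
- Nakajima, S., Tomioka, R., Sugiyama, M. and Babacan, S. D. (2015). Condition for perfect dimensionality recovery by variational Bayesian PCA. *J. Mach. Learn. Res.* 16.
- Pham, T. M., Le, D. and Ho, N. (2026). Weak limits and phase transitions in variational inference for mixture models. arXiv:2612.16309.
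- Qing, H. (2026). Fast estimation of Gaussian mixture components via centering and singular value thresholding. arXiv:2604.19091.
- van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes.* Springer.
- Verzelen, N. and Arias-Castro, E. (2017). Detection and feature selection in sparse mixture models. *Ann. Statist.* 45.
- Wang, C. and Yang, Y. (2024). Estimating the number of components in finite mixture models via variational approximation. arXiv:2404.16746.
- Watanabe, K. and Watanabe, S. (2006). Stochastic complexities of Gaussian mixtures in variational Bayesian approximation. *J. Mach. Learn. Res.* 7.
- Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* 23.
- Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48.

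## Appendix A: Discussion

The thresholds are sharp for the two criteria, but they are not the limits of detection. Two balanced clusters can be detected once $\lambda_1\gg\sqrt{d/n}$ (Verzelen and Arias-Castro, 2017). With fixed hyperparameters, the ELBO loses a factor of order $\sqrt{\log n}$ when $d\log n=o(n)$, and more in much higher dimensions.

We have not determined how much of this loss an estimated prior variance would remove. Unknown covariances and local optima are also outside our results. Our remainders can be as large as $d\log\log n$, so the limiting constants may be approached slowly.

## Appendix B: Technical Highlights

A standard covering argument controls the likelihood ratio with error $O(d\log n)$. That is the size of the penalty itself, so it cannot locate a threshold. The first tool improves the error to $o(d\log n)$, with no restriction on the fitted centers or weights.

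**Lemma 6 (Likelihood ratio).** *Under Assumption A1, for every fixed $M$,*
$$\sup_G\big[\ell(G)-\ell^*+\min\{nD(G),Ma_n\}\big]\le o_P(a_n),$$
*where $G$ ranges over probability measures with at most $K_{\max}$ atoms. For a deterministic sequence of such measures with $nD(G_n)=O(a_n)$, we also have $\ell(G_n)-\ell^*=-nD(G_n)+o_P(a_n)$.*

An empty component costs only $\phi_0\log n$, which this accuracy cannot resolve when $d\to\infty$. The second tool deals with small components by a direct comparison.

**Lemma 7 (Removal of small components).** *Under Assumption A1, there is $\varepsilon_0\in(0,1/6)$ with the following property. Put $N_n=n^{\varepsilon_0}$ if $d\le n^{2\varepsilon_0}$, and $N_n=\min(n,d)/(\log n)^2$ otherwise. For every fixed $M$, with high probability, all $2\le K\le K_{\max}$ and all $R$ such that*
$$\mathcal L_K(R)\ge\ell^*-Ma_n\quad\text{and}\quad\min_kn_k\le N_n$$
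*satisfy $\mathcal L_K(R)<\widehat{\mathcal L}_{K-1}$.*

## Appendix C: Proofs of Main Results

It suffices to prove each limit statement along a further subsequence of every subsequence, so we pass to subsequences freely. Write $\bar K=K_{\max}$. Let $V_0$ be the span of the true centers, and let $V_G$ be the span of $V_0$ and the atoms of $G$. With $P_V$ denoting orthogonal projection, put
$$f_G=\log(p_G/p^*),\qquad t_G(x)=\min_j\|P_{V_G}x-\mu_j^*\|.$$
Then $t_G(X_i)\le\|P_{V_G}\epsilon_i\|$. The quantities $f_G$, $H(G)$ and $D(G)$ can be computed in any subspace containing $V_G$. Expectations of functions of $x$ are under $p^*$.

Let $\mathcal G(M)$ consist of the probability measures with at most $\bar K$ atoms and $H(G)\le Mh$. Let $G^\flat$ be the subprobability measure obtained by deleting the atoms of $G$ at distance more than $\log n$ from every true center.

### C.1 Auxiliary lemmas

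**Lemma 8.** *With high probability, for all $p\le2\bar K$, all subspaces $V$ of dimension at most $p$, and all nonempty $I\subset[n]$, writing $k=|I|$,*
$$\Big(\sum_{i\in I}\|P_V\epsilon_i\|^2\Big)^{1/2}\le\sqrt p\,(\sqrt d+\sqrt k)+\sqrt{2k\log(e^2n/k)+2\log\log n}.$$

**Proof.** The supremum of the left side over $V$ is a 1-Lipschitz function of a $k\times d$ Gaussian matrix. Its mean is at most $\sqrt p(\sqrt d+\sqrt k)$. Apply Gaussian concentration, and sum over the at most $(en/k)^k$ sets of each size. ∎

**Lemma 9.** *There is $b\in(0,1)$, depending only on $\bar K$, with the following property. If $G$ has at most $\bar K$ atoms and $H(G)\le u$ with $u$ small, then the atoms of $G$ and $G^*$ can be partitioned into classes of diameter at most $u^b$, on each of which the two masses differ by at most $Cu^b$.*

**Proof.** We use separation of scales and polynomial test functions, in the spirit of Heinrich and Kahn (2018) and Wu and Yang (2020). Work in $V_G$, and put $L=2\bar K+1$ and $b=L^{-2\bar K^2}$.

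There are fewer than $2\bar K^2$ pairwise distances between atoms. Hence, for some $\delta=u^{L^{-l}}$ with $1\le l\le2\bar K^2$, no distance lies in $(\delta^L,\delta]$. Being within $\delta^L$ is then an equivalence relation, and $u\le\delta^L\le\delta\le u^b$.

For a class with representative $y$, define
$$\chi(m)=e^{-\|m-y\|^2/4}\prod_z\Big(1-\frac{\langle m-y,z-y\rangle}{\|z-y\|^2}\Big),$$
where $z$ runs over the atoms outside the class. This function vanishes at those atoms. It is $C\delta^{-2\bar K}$-Lipschitz, so it equals $1+O(\delta)$ on the class.

It is also a linear combination of derivatives of $(g*g)(\cdot-y)$. Thus $\chi=g*\zeta$ with $\|\zeta\|_\infty\le C\delta^{-2\bar K}$, and
$$\Big|\int\chi\,d(G-G^*)\Big|=\Big|\int\zeta\,(p_G-p^*)\Big|\le C\delta^{-2\bar K}u\le C\delta.\qquad∎$$

Suppose $h\to0$ and $G\in\mathcal G(M)$. By Lemma 9 and A1, every true center is within $Ch^b$ of an atom of weight at least $c$. Therefore
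$$f_G\ge-C-Ch^bt_G,\qquad \mathbb E\big[f_G^2e^{(f_G)_+/2}\big]\le Ch^2.\tag{4}$$
For the second bound, the integrand is at most $C(e^{f_G/2}-1)^2$ wherever $f_G\ge-2C$. Elsewhere $t_G>h^{-b}$, and Gaussian tails give a contribution $o(h^2)$.

The event $\{t_G>\frac14\log n\}$ has superpolynomially small probability under $p^*$. Under $p_G$ its probability is at least half the mass deleted in forming $G^\flat$. Hence
$$1-G^\flat(\mathbb R^d)\le Ch^2,\qquad\|\sqrt{p_{G^\flat}}-\sqrt{p^*}\|_2\le Ch.\tag{5}$$

**Lemma 10.** *Suppose $h\to0$, the true centers tend to the origin, and $G$ has at most $\bar K$ atoms.*

*(a) Suppose the atoms of $G$ tend to the origin, $G$ and $G^*$ have equal means, and their second moment matrices differ by $\Delta=O(h)$. Suppose either that both third absolute moments are $o(h)$, or that the third moment tensors differ by $o(h)$ and both fourth absolute moments are $o(h)$. Then $D(G)=\frac14\|\Delta\|_F^2+o(h^2)$.*

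*(b) Suppose $h\le n^{-c}$ and $G\in\mathcal G(M)$. Call an atom* effective *if its weight is at least $h/(\log n)^5$. After projection on $V_0$, the moments of degree at most four of the effective part of $G$ differ from those of $G^*$ by $O(h)$.*

**Proof.** (a) Work in $V_G$. Taylor expansion in the centers gives
$$\frac{p_G-p^*}{g}(x)=\tfrac12(x^\top\Delta x-\operatorname{tr}\Delta)+o(h)e^{C\|x\|}.$$
Both $p_G/g$ and $p^*/g$ tend to one and lie between $e^{-C(1+\|x\|)}$ and $e^{C(1+\|x\|)}$. Divide the identity
$$D(G)=\int(p^*-p_G)^2\int_0^1\frac{1-u}{(1-u)p_G+up^*}\,du\,dx$$
by $h^2$ and apply dominated convergence.

(b) A monomial of degree at most four equals $g*\zeta$ for a Hermite polynomial $\zeta$. By Lemma 9, $G^\flat$ has mass $O(h^b)$ outside the unit ball, and it has none beyond radius $1+\log n$. Thus $\int\zeta^2p_{G^\flat}\le C$. Cauchy–Schwarz and (5) give the claim for $G^\flat$. By (5), all effective atoms belong to $G^\flat$. Its other atoms contribute $O(h/\log n)$. ∎

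### C.2 Proof of Lemma 6

**Case $h\ge c$.** For $V\supset V_G$ of dimension $2\bar K$, define
$$\mathcal E_G(x)=-\log\sum_kw_ke^{-\|P_Vx-m_k\|^2/2}\ge0.$$
Using the same $V$ for both measures, $f_G=\mathcal E_{G^*}-\mathcal E_G$ and $\mathbb E\mathcal E_{G^*}\le C$. If $r_k$ are the responsibilities at $x$, then
$$\|\nabla\mathcal E_G\|^2\le\sum_kr_k\|P_Vx-m_k\|^2\le2\mathcal E_G.$$
Hence $\sqrt{\mathcal E_G}$ is 1-Lipschitz.

Condition on the labels, whose proportions are $(1+o_P(1))w_j^*$. For an orthonormal $2\bar K$-frame $U$, let $W_j(U)$ be the 2-Wasserstein distance between the empirical law of $\{U^\top\epsilon_i:S_i=j\}$ and $\mathcal N(0,I_{2\bar K})$. Its mean tends to zero independently of $d$, and it is $Cn^{-1/2}$-Lipschitz in the noise. By Lemma 8, it is $C(1+\sqrt{d/n})$-Lipschitz in $U$.

Gaussian concentration on a $(1/\log n)$-net of frames gives, with high probability,
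$$\sup_{j,U}W_j(U)\le o(1)+C\sqrt{d\log\log n/n}=o(h).$$
Consequently, uniformly in $G$ and $V$,
$$\Big(\frac1n\sum_i\mathcal E_G(X_i)\Big)^{1/2}=(1+o_P(1))(\mathbb E\mathcal E_G)^{1/2}+o_P(h).$$
Apply this to $G$ and $G^*$, and use $\mathbb E\mathcal E_G=D(G)+\mathbb E\mathcal E_{G^*}$. Both assertions follow.

**Case $h\to0$.** The second assertion follows from (4) and Chebyshev's inequality. We prove the first in five steps.

**Step 1: Localization.** Let $\mathcal X$ be the set of points within distance $n$ of a true center. Since $d\le n$, its complement has probability at most $e^{-n}$.

On $\mathcal X$, an atom contributes at most $Ce^{-n^2/2}$ to $p_G/p^*$ if its weight is below $e^{-n^2}$ or its distance from all centers exceeds $3n$. Discretize the remaining locations and log-weights at resolution $n^{-5}$. This partitions the measures into $e^{Ca_n}$ *cells*. Within each cell, $\log(p_G/p^*+n^{-3})$ varies by at most $n^{-2}$ at every point of $\mathcal X$.

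We have $\mathbb E(p_G/p^*+n^{-3})^{1/2}\le1-H(G)^2/2+n^{-3/2}$. As in Wong and Shen (1995), Markov's inequality and a union bound give, with high probability,
$$\sup_{G\notin\mathcal G(M_1)}\{\ell(G)-\ell^*\}\le-(M_1^2-C)a_n.$$
It remains to treat $\mathcal G=\mathcal G(M_1)$ for a large fixed $M_1$.

**Step 2: Smoothness.** Work in a subspace of dimension at most $3\bar K$ containing $V_G$. A derivative of order $j$ of $\sqrt{p_G}$ is bounded by $C_j\sqrt{p_G}\sum_kr_k(x)(1+\|x-m_k\|)^j$. By Jensen's inequality, each $L^2$ Sobolev norm of $\sqrt{p_G}$ is bounded uniformly over subprobability measures $G$.

Let $\xi$ be $\sqrt{p_G}-\sqrt{p^*}$ or $\sqrt{p_{G^\flat}}-\sqrt{p^*}$, with $G\in\mathcal G$. Then $\|\xi\|_2\le Ch$. Sobolev interpolation and embedding give $\|\xi\|_\infty+\|\nabla\xi\|_2\le C_\varepsilon h^{1-\varepsilon}$ for every $\varepsilon>0$. Since $h\ge n^{-1/2}$, there is a deterministic sequence $\beta=o(\log n)$, with $\beta\ge(\log n)^{2/3}$, such that
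$$\|\xi\|_\infty+\|\nabla\xi\|_2\le he^\beta.\tag{6}$$
Put $T=10\beta$, and let $\bar f_G$ be $f_G$ clipped to $[-T,T]$. By (4),
$$f_G\le\bar f_G+(f_G-T)_+,\qquad\mathbb E\bar f_G\le-D(G)+o(h^2).\tag{7}$$

**Step 3: Local entropy.** We claim that, for any $\eta=n^{-o(1)}$, the class $\{\bar f_G:G\in\mathcal G\}$ has an $L^2(p^*)$-net of radius $\eta h$ and size $e^{o(a_n)}$.

Splitting at $t_G=\frac14\log n$ shows that $\|\bar f_G-\bar f_{G^\flat}\|_{L^2(p^*)}$ is superpolynomially small. Also, $\bar f_G$ is a $2e^{T/2}$-Lipschitz function of $\sqrt{p_G/p^*}$. It therefore suffices to cover the functions $\sqrt{p_{G^\flat}}$ in $L^2$ at any given radius $hn^{-o(1)}$.

Each $G^\flat$ is described by two objects. The first is a measure on the fixed space $V_0\oplus\mathbb R^q$, where $q=\min(\bar K,d-\dim V_0)$. The second is an isometric embedding $U:\mathbb R^q\to V_0^\perp$.

On the fixed space, the functions $\xi$ form a VC-subgraph class of bounded index. Indeed, up to subtracting a fixed function, their subgraphs are defined by a fixed formula in polynomials and exponentials with boundedly many parameters, and such families have finite VC dimension (Karpinski and Macintyre, 1997). A VC-subgraph class bounded by $A$ has $L^2$ covering number at most $(CA/u)^C$ at radius $u<A$, under any probability measure (van der Vaart and Wellner, 1996, Theorem 2.6.7). Here $A=he^\beta$, and the functions are negligible outside a fixed set of volume at most $(\log n)^C$. So $n^{o(1)}$ measures suffice.

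Now fix such a measure and take two nearby embeddings $U,U'$. Gram–Schmidt gives a skew-symmetric operator $\Omega$, supported on their joint range, with $U'=e^\Omega U$ and $\|\Omega\|\le C\|U-U'\|$. This rotation preserves $p^*$. In the span of $V_0$ and the two ranges, (6) gives
$$\|\xi\circ e^{\Omega}-\xi\|_2\le\|\langle\Omega x,\nabla\xi\rangle\|_2\le C\|U-U'\|\,he^\beta\log n,$$
because points farther than $2\log n$ from $V_0$ contribute negligibly. A net of embeddings at resolution $n^{-o(1)}$ therefore suffices. It has $e^{o(d\log n)}$ elements, which proves the claim.

**Step 4: The clipped sum.** Put $\omega=(\log n/\beta)^{1/2}\to\infty$ and $\eta=e^{-3\omega T}=n^{-o(1)}$. Choose the net of Step 3 inside the class.

By (4), $\log\mathbb Ee^{\alpha(\bar f_G-\mathbb E\bar f_G)}\le C\alpha^2h^2$ for $0<\alpha\le1/2$. With high probability, the centered sums of all net elements are therefore at most $C\alpha a_n+o(a_n)/\alpha$. This is $o(a_n)$ when $\alpha\to0$ slowly.

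Next choose one member of $\mathcal G$ in each cell that meets $\mathcal G$. Let $v$ be the difference between its clipped function and the nearest net element. Then $|v|\le2T$ and $\mathbb Ev^2\le\eta^2h^2$, so
$$\log\mathbb Ee^{\omega(v-\mathbb Ev)}\le\omega^2e^{2\omega T}\eta^2h^2.$$
By a union bound, the centered sums of all these differences are at most $(\omega e^{-4\omega T}+C/\omega)a_n$. Variation within a cell contributes $o(1)$. Hence
$$\sup_{G\in\mathcal G}\sum_i\{\bar f_G(X_i)-\mathbb E\bar f_G\}\le o_P(a_n).\tag{8}$$

**Step 5: The excess.** In $V_G$ we have $p^*\ge ce^{-t_G^2/2}$. By (6), $e^{f_G/2}\le1+Che^{\beta+t_G^2/4}$, and so
$$(f_G-T)_+\le\tfrac12\big(t_G^2-2\log(n/a_n)-T\big)_+.$$
Let $I$ be the set of observations at which the right side is positive, and suppose $k=|I|\ge1$. With $\theta=T/(10\log n)$, Lemma 8 gives
$$\sum_{i\in I}t_G(X_i)^2\le2(1+\theta)k\log(e^2n/k)+C\theta^{-1}(d+k+\log\log n).$$
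Since $T^2/\log n\to\infty$, it follows that
$$2\sum_i(f_G(X_i)-T)_+\le2k\log\frac{e^2a_n}k-\frac{kT}2+\frac{C\log n}T(d+\log\log n).$$
The first two terms total at most $Ca_ne^{-T/4}$ for every $k$, and the last is $o(a_n)$. Together with (7) and (8), this proves the lemma. ∎

### C.3 Proof of Lemma 7

Let component $K$ have count $N\le N_n$, and write $r_i=r_{iK}$. The function $\Lambda$ is convex, being a log-Laplace transform. With $\Psi$ the digamma function, its partial derivatives at $r_{\cdot k}$ are $\log b_{ik}$, where
$$b_{ik}=\exp\Big\{\Psi(n_k+\phi_0)-\frac d{2(n_k+\tau^{-2})}\Big\}\,g(X_i-m_k).$$
Put $b_i=\sum_{k<K}b_{ik}$, and reassign the last component by setting $r'_{ik}=r_{ik}+r_ib_{ik}/b_i$. Convexity of $\Lambda$ and concavity of entropy, applied in (1), give
$$\mathcal L_K(R)-\widehat{\mathcal L}_{K-1}\le-\phi_0\log n+C+Z,\tag{9}$$
where
$$Z=\Lambda(r)+\sum_i\{\mathrm{ent}(r_i)-r_i\log b_i\}$$
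and $\mathrm{ent}$ is the binary entropy. Take $\varepsilon_0=b/20$, with $b$ from Lemma 9.

**Case $d\le n^{2\varepsilon_0}$.** By (2) and Lemma 6, $H(G_R)\le Ch\le n^{-1/4}$. Lemma 9 thus matches locations and masses to within $Cn^{-5\varepsilon_0}$. The inequality $\Psi(x)\ge\log x-1/x$ gives $b_{ik}\ge(n_k-2d)_+\,g(X_i-m_k)$.

With high probability $\max_i\|\epsilon_i\|\le2n^{\varepsilon_0}$. Centers farther than $n^{2\varepsilon_0}$ from $X_i$ then contribute a fraction at most $1/n$ of $p^*(X_i)$. Comparing the other centers with their matched atoms yields
$$b_i\ge(1-Cn^{-3\varepsilon_0})\,np^*(X_i)\quad\text{for all }i.$$
Replacing $b_i$ by $np^*(X_i)$ in $Z$ therefore costs at most a constant.

In the integral defining $\Gamma(N+\phi_0)$, the range $u\le3n^{\varepsilon_0}$ carries at least half the mass. Since $\mathrm{ent}(r)+r\log y\le\log(1+y)$,
$$e^Z\le C\int_0^{3n^{\varepsilon_0}}\!\!\int u^{\phi_0-1}e^{-u}\prod_i\Big(1+\frac{u\,g(X_i-\mu)}{np^*(X_i)}\Big)\pi(d\mu)\,du.$$
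The right side does not depend on $R$. Its expectation is at most $Cn^{\varepsilon_0\phi_0}$, because $(1+u/n)^n\le e^u$. Hence $Z\le\varepsilon_0\phi_0\log n+O_P(1)$, and the right side of (9) is negative with high probability.

**Case $d>n^{2\varepsilon_0}$.** Put $n_{jk}=\sum_{i:S_i=j}r_{ik}$ and $Q=\sum_{j,k}n_{jk}\|m_k-\mu_j^*\|^2$. By A1, $\ell^*\ge\sum_i\log g(\epsilon_i)-Cn$. The hypothesis on $\mathcal L_K(R)$, formula (2), and the operator norm bound in Lemma 8 give
$$Q/2-C\sqrt{Q(n+d)}\le C(n+a_n).$$
Thus $Q\le Cn(1+h^2)$. Each true center $j$ therefore has a component $k(j)\ne K$ with $n_{k(j)}\ge cn$ and $\|m_{k(j)}-\mu_j^*\|\le C(1+h)$. In particular,
$$b_i\ge cn\,e^{-Cd/n}g(X_i-m_{k(S_i)}).$$

The vector $r$ is a convex combination of indicators of sets of size $\lfloor N\rfloor$ or $\lceil N\rceil$. Since $(N+1)\log n=o(d)$, Lemma 8 gives
$$\Big\|\sum_ir_i\epsilon_i\Big\|\le(1+o(1))\min(N,\sqrt N)\sqrt d.\tag{10}$$
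The same bound holds for the sum over any one true cluster.

Next, $\sum_i\mathrm{ent}(r_i)\le N\log(n/N)+N$. Stirling's formula and Gaussian integration give
$$Z\le C+CN(1+d/n)-\frac d2\log(1+\tau^2N)+Z_1+Z_2,$$
where
$$Z_1=\max_\mu\Big\{\sum_ir_i\log\frac{g(X_i-\mu)}{g(\epsilon_i)}-\frac{\|\mu\|^2}{2\tau^2}\Big\},\qquad Z_2=\sum_ir_i\log\frac{g(\epsilon_i)}{g(X_i-m_{k(S_i)})}.$$

Split the maximization in $Z_1$ between $V_0$ and $V_0^\perp$. With high probability $\max_i\|P_{V_0}\epsilon_i\|^2\le C\log n$, so (10) yields
$$Z_1\le CN\log n+(1+o(1))\frac d2\,\frac{\tau^2\min(N,N^2)}{1+\tau^2N}.$$
It also yields
$$Z_2\le C(1+h)\min(N,\sqrt N)\sqrt d+CN(1+h^2).$$
For $N\le N_n$, this bound on $Z_2$ and the terms $N\log n$ and $Nd/n$ are all $o(d\min(N,1))$.

Finally, for some $c>0$ and all $N\ge0$,
$$\frac{\tau^2\min(N,N^2)}{1+\tau^2N}\le(1-c)\log(1+\tau^2N).$$
Indeed, the ratio of the left side to the logarithm is continuous, is less than one, and vanishes at zero and infinity. Hence $Z\le C$, and the right side of (9) is negative for large $n$. ∎

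### C.4 Proof of Theorem 1

**(a)** The upper bound on $\widehat{\mathcal L}_K$ follows from (2) and Lemma 6, since $|\mathrm{pen}_K|\le Ca_n$.

For the lower bound, we may assume $F_K\le Ma_n$. Choose $G$ within one of the infimum, so that $nD(G)=O(a_n)$, and let $R$ be its responsibilities. By (2) and Lemma 6, it suffices to prove
$$\gamma\log(1+n_k)\le\gamma\log(1+nw_k)+o_P(a_n).$$

Suppose $\gamma\ge0$. On $\{t_G\le\log n\}$, (4) gives $p^*/p_G\le n^{o(1)}$. Thus $\mathbb En_k\le1+n^{1+o(1)}w_k$, and Markov's inequality applies.

Suppose $\gamma<0$. Then $d$ is bounded, and only weights with $nw_k\ge(\log n)^2$ matter. The triangle inequality in $L^2$ gives $|\sqrt{\mathbb En_k/n}-\sqrt{w_k}|\le H(G)\le Ch$. Chebyshev's inequality then gives $n_k\ge nw_k/4$ with high probability.

**(b)** For the lower bound, again assume $F_K\le Ma_n$, and let $J$ attain the minimum in $F_K$. Take the responsibilities of a $J$-atom measure with $nD(G)\le nD_J+1$, padded with empty components.

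In (2), use the weighted sample means as centers, and zero for empty components. This can only increase the first sum. The prior term is at most $C\max_i\|X_i\|^2=o_P(a_n)$, and the penalty is at most $Ja_n/2+o(a_n)$. Lemma 6 gives the bound.

For the upper bound, suppose $\widehat{\mathcal L}_K\ge\ell^*-Ma_n$, and let $J$ maximize $\widehat{\mathcal L}_J$ over $J\le K$. By Lemma 7, all counts of its optimizer exceed $N_n=n^{1-o(1)}$. Formula (2) and Lemma 6 give
$$\widehat{\mathcal L}_K\le\widehat{\mathcal L}_J\le\ell^*-nD_J-Ja_n/2+o_P(a_n).\tag{11}$$
This completes the proof. ∎

### C.5 Proofs of Theorem 2, Corollary 3 and Theorem 4

The BIC version of (3) follows directly from Lemma 6. The other assertions of Theorem 2 follow from (3), since $D_K=0$ for $K\ge K^*$.

The true responsibilities give $\widehat{\mathcal L}_{K^*}\ge\ell^*-Ca_n$, so Lemma 7 applies to the selected fit. If $d\ge n^{1-o(1)}$, then $\kappa_n\sim a_n/2$. In this case (3) follows from Theorem 1(b) and (11), with $K=K_{\max}$ and $J=\widehat K$.

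Now impose Assumption B, and put $s=\sqrt{\lambda_1}$. When computing divergences, we translate $G^*$ to have mean zero. The true centers then have norm at most $Cs$, and their mutual distances are at least $cs$. The comparison measures below have atoms within distance one of the convex hull of the true centers, so their prior terms are $o(a_n)$ by A2.

**Step 1: Approximation errors.** Given $J$ atoms, let $W$ be the subspace of $V_0$ orthogonal to their differences. Let $\Sigma_W$ be the compression of $\Sigma^*$ to $W$. By interlacing, its eigenvalues dominate $\lambda_J,\lambda_{J+1},\dots$.

A mixture on these atoms projects to a single Gaussian on $W$. Data processing and the maximum entropy property of the Gaussian give
$$D_J\ge\frac12\sum_{j\ge J}\{\lambda_j-\log(1+\lambda_j)\}.\tag{12}$$

For $J\le K^*$ and $0<w\le1/K^*$, take a simplex in $\mathbb R^{J-1}$ with weights $(1-(J-1)w,w,\dots,w)$, mean zero and identity covariance. Its vertices have squared norms $(1-w_k)/w_k$. Map it linearly to a measure $G_{J,w}$ whose covariance is the leading rank-$(J-1)$ part of $\Sigma^*$. Its atoms have norm at most $s/\sqrt w$, and its third absolute moment is at most $Cs^3/\sqrt w$.

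If $h\to0$ and $s^2=O(h)$, then (12) and Lemma 10(a), applied to $G_{J,1/K^*}$, give
$$D_J=\frac14\sum_{j\ge J}\lambda_j^2+o(h^2).\tag{13}$$
If $h\to0$ and $s^2/h\to\infty$, then (12) gives $D_{K^*-1}/h^2\to\infty$.

In Steps 2 and 3 we assume $d\le n^{1-\varepsilon}$, so that $h\le n^{-c}$. Let $\widehat G=\sum_k\widehat w_k\delta_{m_k}$ be the selected fit. Formula (2), Lemmas 6 and 7, and Theorem 1(a) give, with high probability,
$$nD(\widehat G)+\mathrm{pen}_{\widehat K}(\widehat w)\le\min_KF_K+o(a_n),\qquad\min_kn\widehat w_k\ge n^{\varepsilon_0}.\tag{14}$$
In particular, $\widehat G\in\mathcal G(M)$ for a fixed $M$. Let $J$ be its number of effective atoms.

**Step 2: The range $s^2=O(h)$.** Apply Lemma 10(a) to $G_{K,w}$, with $w=h\log n$ if $\gamma>0$ and $w=1/K^*$ otherwise. Since $\log(nh)=\frac12\log(nd)+O(\log\log n)$, we obtain
$$F_K\le nD_K+a_n/2+(K-1)\kappa_n+o(a_n),\qquad K\le K^*.\tag{15}$$
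If $\gamma\le0$, then $\mathrm{pen}_K\ge a_n/2+(K-1)\kappa_n-O(1)$ for all weights. So (14) and (15) imply (3).

Suppose $\gamma>0$. Form $W$ from the effective atoms only. They all project to one point $y$, and $y=o(1)$ by Lemma 9. For $x\in W$, define
$$\zeta(x)=\tfrac12\{(x-y)^\top\Sigma_W(x-y)-\operatorname{tr}\Sigma_W\}\,\mathbf 1\{\|x-y\|\le\log n\}.$$
Then $|\zeta|\le Ch(\log n)^2$, and direct calculation gives
$$\mathbb E_{p^*}\zeta\ge\tfrac12\|\Sigma_W\|_F^2-o(h^2),\qquad\log\mathbb E_{p_{\widehat G}}e^\zeta\le\tfrac14\|\Sigma_W\|_F^2+o(h^2).$$
In the second bound, the ineffective atoms contribute $O(h^2/(\log n)^3)$. The Donsker–Varadhan inequality and (13) yield $D(\widehat G)\ge D_J-o(h^2)$.

The heaviest atom has count at least $n/\bar K$. The other effective atoms have counts at least $nh/(\log n)^5$, and the remaining atoms have counts at least $n^{\varepsilon_0}$. Since $\phi_0+\gamma\varepsilon_0\ge\varepsilon_0d/2$,
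$$nD(\widehat G)+\mathrm{pen}_{\widehat K}(\widehat w)\ge nD_J+a_n/2+(J-1)\kappa_n+(\widehat K-J)\varepsilon_0a_n/2-o(a_n).$$
Comparison with (14) and (15) gives $\widehat K=J$ with high probability, and then (3).

**Step 3: The range $s^2/h\to\infty$.** By Step 1, $K^*$ minimizes $nD_K+\kappa_nK$, so it suffices to prove $\widehat K=K^*$. Put $w_\circ=\min(1,s^6/h^2)$. We claim that $\widehat K\ge K^*$ and
$$\sum_k\log(n\widehat w_k)\ge\log n+(K^*-1)\log(nw_\circ)+(\widehat K-K^*)\varepsilon_0\log n-O(\log\log n).\tag{16}$$
We also claim that all weights are at least $cw_\circ$ when $\widehat K=K^*$.

If $s\ge c$, Lemma 9 provides $K^*$ distinct atoms with weights bounded below, and the claims follow. So suppose $s\to0$.

Let $y_k$ be the projections of the effective atoms on $V_0$, where $\Sigma^*$ is invertible. Let $Y$ be the $J\times K^*$ matrix with rows $\sqrt{\widehat w_k}\,(1,(\Sigma^*)^{-1/2}y_k)$. Lemma 10(b) gives $Y^\top Y=I+o(1)$. Hence $l:=J-K^*\ge0$.

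The squared row norms of $Y$ are at most $1+o(1)$ and sum to $K^*+o(1)$. We can therefore mark $K^*$ atoms, including the heaviest, whose squared row norms are at least $1/(2\bar K)$. Each marked atom satisfies
$$\widehat w_k(1+\|y_k\|^2/s^2)\ge c.\tag{17}$$

Because $J$ and $\dim V_0$ are bounded, there is a unit vector $v\in V_0$ with $|\langle v,y_k\rangle|\ge c\|y_k\|$ for all $k$. Put $A=\operatorname{diag}(\langle v,y_k\rangle)$ and $\delta=s+h/s^2$. Matching of the moments through degree three gives $\|Y^\top AY\|\le C\delta$.

Every coordinate subspace of dimension $l+1$ meets the range of $Y$ nontrivially. Thus at most $l$ diagonal entries of $A$ exceed $2C\delta$, and at most $l$ lie below $-2C\delta$. All but $2l$ effective atoms therefore satisfy $\|y_k\|\le C'\delta$. By (17), the marked ones among these have weight at least $cs^2/\delta^2\ge c'w_\circ$.

For the other marked atoms, use $\sum_k\widehat w_k\|y_k\|^4\le C(s^4+h)$. With (17), this gives
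$$\widehat w_k\ge c\min(1,s^4/h)\ge ch^{1/3}w_\circ\ge cn^{-1/6}w_\circ.$$
These atoms lower the sum in (16) by at most $\frac l3\log n$ in total. The $l$ unmarked effective atoms add at least $\frac l2\log n-O(\log\log n)$. Each ineffective atom adds at least $\varepsilon_0\log n$. Since $\varepsilon_0<1/6$, this proves (16). If $\widehat K=K^*$, then $l=0$, which gives the second claim.

Suppose $\gamma>0$. If $s^3\le h/\log n$, compare with $G_{K^*,w}$ for $w=w_\circ\log n$. By Lemma 10(a), its divergence is $o(h^2)$. Otherwise $w_\circ\ge(\log n)^{-2}$, and we compare with $G^*$. In both cases,
$$F_{K^*}\le(K^*\phi_0-\tfrac12)\log n+\gamma\{\log n+(K^*-1)\log(nw_\circ)\}+o(a_n).\tag{18}$$
Equations (14), (16) and (18) force $\widehat K=K^*$. If $\gamma\le0$, the same conclusion follows from $\widehat K\ge K^*$, the penalty bound in Step 2, and comparison with $G^*$. This proves Theorem 2.

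**Step 4: Consequences.** Under the hypotheses of Theorem 4, $\gamma\ge cd$. Equations (14) and (18) give
$$\sum_k\log\widehat w_k\le(K^*-1)\log w_\circ+o_P(\log n).$$
The largest weight is at least $1/K^*$, and all the others are at least $cw_\circ$. Each of the others therefore equals $w_\circ n^{o_P(1)}$. This proves Theorem 4.

Corollary 3(i) follows from (3) and Step 1.

For Corollary 3(ii), the Lipschitz property in Section C.2 gives
$$\sqrt{D(G)}=\Big(\sum_jw_j^*\mathcal E_G(\mu_j^*)\Big)^{1/2}+O(1).$$
We have $\mathcal E_G(\mu_j^*)\ge\frac12\min_k\|\mu_j^*-m_k\|^2$. With equal weights, the reverse inequality holds up to $\log K$. Hence $\sqrt{D_K}=\sqrt{Q_K/2}+O(1)$. Substitute this in (3), and use $h\to\infty$ and $\kappa_n\sim nh^2/2$. ∎

### C.6 Proof of Theorem 5

We use two published facts.

- The Alexander–Hirschowitz (1995) theorem for cubics says that $(u_1,\dots,u_k)\mapsto\sum_lu_l^{\otimes3}$, with $u_l\in\mathbb R^p$, has a differential of generic rank $\min\{kp,\binom{p+2}3\}$ unless $(p,k)=(5,7)$. The differential is therefore generically invertible for $(p,k)=(11,26)$ and $(10,22)$.
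- A nonempty semialgebraic set $S$ satisfies $\dim(\overline S\setminus S)<\dim S$ (Bochnak, Coste and Roy, 1998, Proposition 2.8.13).

**Step 1: Rigidity with 26 atoms.** Let $\Theta=((0,\infty)\times\mathbb R^{10})^{26}$. The map
$$\Phi\big((w_k,y_k)_k\big)=\sum_kw_k(1,y_k)^{\otimes3}\in\mathbb R^{286}$$
lists the moments of degree at most three. Let $\mathcal B$ be the set of finite limits of $\Phi$ along sequences that leave every compact subset of $\Theta$.

Identify $\Theta$ semialgebraically with a bounded open cube of dimension $286$, and let $S$ be the graph of $\Phi$. Then $\mathcal B$ lies in a projection of $\overline S\setminus S$, which has dimension less than $286$. The differential of $\Phi$ is invertible on a dense open set. Hence the measures whose moments lie outside $\mathcal B$ are dense. Since $\mathcal B$ is a cone, the same holds among probability measures. Call such measures *rigid*.

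If measures with at most 26 atoms have moments converging to those of a rigid measure, then eventually they have 26 weights, all bounded below. Otherwise, padding with atoms of vanishing weight would place the limit in $\mathcal B$.

**Step 2: Choice of $G^\circ$.** Choose $u_1,\dots,u_{22}\in\mathbb R^{10}$ at which the differential of the cubic map is invertible. By the inverse function theorem, every symmetric tensor in some neighborhood $\mathcal U$ of $\sum_{l\le15}u_l^{\otimes3}$ has the form
$$\sum_{l\le22}(u_l')^{\otimes3}+\sum_{l=16}^{22}(-u_l)^{\otimes3}.$$
This is a sum of 29 real cubes.

Let $\nu$ be uniform on the 11 vertices of a simplex in $\mathbb R^{10}$, and normalize $\nu+\sum_{l\le15}L^{-3}\delta_{Lu_l}$ to have mass one. As $L\to\infty$, its moments through degree two tend to those of $\nu$. Its third moment tensor tends to that of $\nu$ plus $\sum_{l\le15}u_l^{\otimes3}$.

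Fix a large $L$, and perturb this measure slightly to a rigid probability measure $G^\circ$. Some affine image $\nu^\circ$ of $\nu$, close to $\nu$, has the same moments as $G^\circ$ through degree two. The third moment tensor of $G^\circ$ minus that of $\nu^\circ$ lies in $\mathcal U$. Write it as $\sum_{l\le29}v_l^{\otimes3}$.

**Step 3: Comparison of the ELBOs.** Embed $\mathbb R^{10}$ in $\mathbb R^d$, and define $s=s_n$ by $s^3=h\log n$. Assumption A holds.

Suppose $G$ has at most 26 atoms and $D(G)=O(h^2)$. Project its effective part on $\mathbb R^{10}$ and divide the atoms by $s$. By Lemma 10(b), the resulting moments through degree three converge to those of $G^\circ$. Step 1 therefore gives
$$nD_{25}/a_n\to\infty,\qquad F_{26}\ge(26\phi_0+26\gamma-\tfrac12)\log n-O(1).\tag{19}$$
The first statement and Theorem 2 prove that BIC is consistent. It also gives $F_K/a_n\to\infty$ for $K\le25$.

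For a fit with 40 atoms, put $\delta=(\log n)^{-2}$. Place weight $s^3/\delta^3=n^{-1/2+o(1)}$ at each of the 29 points $\delta v_l$. These atoms supply the missing third moment exactly. With locations measured in units of $s$, their moments of lower degree are $O(s/\delta)$.

Add the measure $\nu^\circ$ scaled by $s$. Adjust its mass and apply an affine map, both with relative change $O(s/\delta)$, so that all moments through degree two match those of $G^*$. The third moments then differ by $O(s^4/\delta)=o(h)$, and the fourth absolute moments are $O(s^4+s^3\delta)=o(h)$. By Lemma 10(a), the divergence is $o(h^2)$. Hence
$$F_{40}\le\Big\{40\phi_0+\Big(11+\frac{29}2\Big)\gamma-\frac12+o(1)\Big\}\log n.$$
Together with (19), this gives
$$F_{26}-F_{40}\ge\Big\{\frac{d+1-58\phi_0}4-o(1)\Big\}\log n.$$
By Theorem 1(a), $\widehat{\mathcal L}_{40}>\max_{K\le26}\widehat{\mathcal L}_K$ with high probability. ∎
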